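# On the optimal dimension in the Johnson–Lindenstrauss lemma for $\ell_1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian matrix with $O(\varepsilon^{-2}\log\frac1\delta)$ rows maps any given unit vector of $\mathbf R^d$ to a vector of $\ell_1$ norm $1\pm\varepsilon$ with probability at least $1-\delta$. We determine how many rows the best random linear map needs. For sufficiently small $\varepsilon\ge\exp(-d^{c_0})$, where $c_0>0$ is an absolute constant, and for $e^{-d}\le\delta\le\varepsilon^2$, the answer is
$$\Theta\left(\frac{\log(1/\delta)}{\varepsilon^2\,\lambda^{3/2}}\right),\qquad \lambda=1+\frac{\log(1/\varepsilon)}{\log d}.$$
For the same $\varepsilon$, the least $k$ such that $\ell_2^d$ embeds in $\ell_1^k$ with distortion $1+\varepsilon$ is $d\varepsilon^{-2}\lambda^{-3/2}$ up to a factor $O(\log 2\lambda)$. Both results hold for the $\ell_p$ norm, $1\le p<2$, with the exponent $p+\frac12$ in place of $\frac32$.

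# 1 Introduction

Dimension reduction in the style of Johnson and Lindenstrauss rests on a random linear map $T\colon\mathbf R^d\to\mathbf R^k$ with the following property, in which $\|.\|$ is the Euclidean norm and $\|.\|_p$ is the $\ell_p$ norm.

**Statement 1.1** *For every $x\in\mathbf R^d$,*
$$\mathrm{Prob}\Big[(1-\varepsilon)\|x\|\le\|T(x)\|_p\le(1+\varepsilon)\|x\|\Big]\ge1-\delta .$$

Let $k_p(d,\varepsilon,\delta)$ be the smallest $k$ for which such a $T$ exists. To embed an $n$-point set one takes $\delta=n^{-2}$. The case $\delta=0$ asks for an almost Euclidean $d$-dimensional subspace of $\ell_p^k$. For $p=1$ this is equivalent to approximating the ball by a sum of $k$ segments.

For $p=2$ the answer is $\Theta(\min(d,\varepsilon^{-2}\log\frac1\delta))$, by Jayram and Woodruff [9] and by Kane, Meka, and Nelson [10]. The corresponding problem for finite point sets was settled through the work of Larsen and Nelson [11] and Jain [7]. Chiclana and Iwen [4] extended the lower bound of [11] to all target norms, losing a factor $\log\frac1\varepsilon$.

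The case $p=1$ was studied by Ailon and Chazelle [1] and by Matoušek [15, Section 5]. Their maps have $O(\varepsilon^{-2}\log\frac1\delta)$ rows, just as in the Euclidean case. For every $p\in[1,2)$, Gaussian matrices give
$$k_p(d,\varepsilon,\delta)=O\big(\varepsilon^{-2}\min(d,\log\tfrac1\delta)\big)\qquad(\delta\le\tfrac12).\tag{1}$$
For $\delta=0$ this is the theorem of Figiel, Lindenstrauss, and Milman [5], as sharpened by Gordon [6]. The bound (1) can be far larger than $d$. Then $T$ may be injective, and arguments based on a loss of information do not apply.

For $p=1$, $\delta=0$, and *fixed* $d$, Bourgain, Lindenstrauss, and Milman [3] proved the lower bound $c(d)\varepsilon^{-2(d-1)/(d+2)}$ by spherical harmonics. The exponent is correct; see Bourgain and Lindenstrauss [2] and Matoušek [14]. A related problem concerns the worst $d$-dimensional subspace of $L_p$ in place of $\ell_2^d$. There Li, Wang, and Woodruff [13] obtained a lower bound of $\varepsilon^{-2}$ up to logarithmic factors, Li [12] recently gave a nearly optimal lower bound, and Reis and Rothvoss [16] proved the upper bound $O(d/\varepsilon^2)$ for $p=1$.

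**This paper.** We find the joint dependence on $d$, $\varepsilon$, and $\delta$. It involves a factor with no Euclidean counterpart.

**Theorem 1.2** *There is an absolute constant $c_0>0$, and for every $p\in[1,2)$ there are $\varepsilon_0,c,C>0$, such that the following holds. Let $\exp(-d^{c_0})\le\varepsilon\le\varepsilon_0$ and $\lambda=1+\log(1/\varepsilon)/\log d$.*

(i) *If $e^{-d}\le\delta\le\varepsilon^2$, then*
$$c\,\frac{\log(1/\delta)}{\varepsilon^2\lambda^{p+1/2}}\le k_p(d,\varepsilon,\delta)\le C\,\frac{\log(1/\delta)}{\varepsilon^2\lambda^{p+1/2}} .$$

(ii) *If $0\le\delta\le e^{-d}$, then*
$$c\,\frac{d}{\varepsilon^2\lambda^{p+1/2}}\le k_p(d,\varepsilon,\delta)\le C\,\frac{d\log 2\lambda}{\varepsilon^2\lambda^{p+1/2}} .$$

Thus, in this range, (1) is tight precisely when $1/\varepsilon$ is polynomially bounded in $d$, and part (i) gives the exact order of the saving otherwise. For $\delta=n^{-2}$ the condition $\delta\le\varepsilon^2$ reads $\varepsilon\ge1/n$. We do not know whether the factor $\log2\lambda$ in (ii) is needed, and our value of $c_0$ is very small.

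The upper bounds are proved in Section 2. We reweight random rows so as to cancel the part of the error of degree up to about $\lambda$.

The lower bounds take the rest of the paper. A second moment calculation in the manner of [3] detects the power of $\lambda$, but it misses the factor $\log\frac1\delta$ or $d$. To capture both, we move a Gaussian vector $x$ to $x\pm V(x)$, where $V$ is a polynomial map of degree about $\lambda$ built from the rows of $T$. The move is short enough for Statement 1.1 to remain applicable (Section 3). On the other hand, the rows respond to it with the same sign, and their responses add up (Section 4). The main task is to control the nonlinear part of the response with no loss depending on $\lambda$ (Section 5).

Throughout, $c$ and $C$ denote positive constants depending only on $p$, and $\sigma$ is the uniform probability measure on $S^{d-1}$. We put $\kappa=\int|u_1|^p\,\mathrm d\sigma$, so that $cd^{-p/2}\le\kappa\le d^{-p/2}$. For a tensor or a matrix, $\|.\|$ is the Euclidean norm of its entries.

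We finish with three standard facts about Gaussian polynomials; see [8]. Here $H_n$ is the monic Hermite polynomial and $h_n=H_n/\sqrt{n!}$.

(G0) Let $g$ be standard normal and $\gamma_n=\mathbf E[|g|^ph_n(g)]$. Then $\gamma_n=0$ for odd $n$. For even $n\ge2$ we have $\gamma_n=\gamma_0\,p(p-2)\cdots(p-n+2)/\sqrt{n!}$, and so $|\gamma_n|=\Theta(n^{-3/4-p/2})$. The $n$th derivative of $y\mapsto\mathbf E|y+sg|^p$ at $0$ is $s^{p-n}\sqrt{n!}\,\gamma_n$.

(G1) Let $x$ be a standard Gaussian vector in $\mathbf R^d$. There is a linear isometry $f\mapsto I(f)$ from symmetric tensors of order $M$ to polynomials in $x$, with the $L^2$ norm, such that $I(u^{\otimes M})=h_M(\langle u,x\rangle)$ for unit $u$. Different orders give orthogonal polynomials, and $\mathbf E[I(f)\mid\langle u,x\rangle]=\langle f,u^{\otimes M}\rangle h_M(\langle u,x\rangle)$.

(G2) $\|I(f)\|_{L^j}\le(j-1)^{M/2}\|f\|$ for all $j\ge2$ (hypercontractivity).

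# 2 Doing better than a Gaussian matrix

The construction is an instance of the method of control variates from Monte Carlo integration.

**Proof of the upper bounds in Theorem 1.2.** For $\lambda\le101$ we use (1). So let $d\le\varepsilon^{-1/100}$, and set
$$s=\Big\lfloor\frac{\log(1/\varepsilon)}{10\log d}\Big\rfloor,\qquad\beta=s^{-1/4-p/2},\qquad k=\lceil C_1R\beta^2/\varepsilon^2\rceil .$$
Here $R=\log\frac1\delta$ in case (i), $R=d\log2\lambda$ in case (ii), and $C_1$ is a large constant. We have $s=\Theta(\lambda)$ and $\varepsilon^{-1.9}\le k\le\varepsilon^{-3}$.

The polynomials of degree at most $s$ form a subspace of $L^2(\sigma)$ of dimension $N\le(d+1)^s\le\varepsilon^{-1/9}$. Let $1,Y_1,\dots,Y_{N-1}$ be an orthonormal basis of it, and let $\Pi$ be the orthogonal projection onto it. By rotation invariance $1+\sum_aY_a^2=N$ everywhere. Hence $\|\Pi f\|_\infty\le\sqrt N\|f\|_{L^2}$.

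For a unit vector $x$ let $\varphi_x(u)=|\langle u,x\rangle|^p/\kappa$ and $\psi_x=\varphi_x-\Pi\varphi_x$. We have $\|\varphi_x\|_\infty\le Cd$ and $\|\varphi_x\|_{L^2}\le C$. The map $x\mapsto\varphi_x$ is $Cd$-Lipschitz into $L^\infty$ and $C$-Lipschitz into $L^2$. Consequently
$$\|\psi_x\|_\infty\le\varepsilon^{-1/10},\qquad\|\psi_x-\psi_y\|_\infty\le\varepsilon^{-1/10}\|x-y\|,\qquad\|\psi_x-\psi_y\|_{L^2}\le C\|x-y\| .$$
The density of $\sqrt d\langle u,x\rangle$ is at most a constant times the standard normal density. Truncating the Hermite series of $|y|^p$ therefore gives
$$\|\psi_x\|_{L^2}^2\le C\sum_{n>s}\gamma_n^2\le C\beta^2 .$$

We draw $u_1,\dots,u_k$ independently from $\sigma$ and write $\Delta f=\frac1k\sum_if(u_i)-\int f\,\mathrm d\sigma$. With $Q=\sum_a(\Delta Y_a)Y_a$, we define
$$T(x)_i=\Big(\frac{1-Q(u_i)}{k\kappa}\Big)^{1/p}\langle u_i,x\rangle ,$$
provided that $|Q|\le1$. Since $\int Q\varphi_x\,\mathrm d\sigma=\Delta(\Pi\varphi_x)$, every unit $x$ satisfies
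$$\|T(x)\|_p^p-1=\Delta\psi_x-\sum_a\Delta Y_a\cdot\Delta(Y_a\varphi_x).\tag{2}$$

We apply Hoeffding's inequality, with a union bound over $a$ and over a $\frac1k$-net of the sphere. With probability at least $0.9$, all the numbers $|\Delta Y_a|$ and $|\Delta(Y_a\varphi_x)|$ are at most $Cd\sqrt{Nd\log k/k}\le\varepsilon^{4/5}$. In that case $|Q|\le1$, and the sum in (2) is at most $\varepsilon/2$ in absolute value. It remains to bound $\Delta\psi_x$.

In case (i), Bernstein's inequality gives, for each $x$,
$$\mathrm{Prob}\big[|\Delta\psi_x|>\varepsilon/2\big]\le2\exp\Big(-\frac{ck\varepsilon^2}{\beta^2+\varepsilon^{9/10}}\Big)\le\frac\delta2 .$$
So with probability at least $\frac12$, the set of $x$ with $|\Delta\psi_x|>\varepsilon/2$ has measure at most $\delta$. We fix a sample with both good properties and precompose $T$ with a uniformly random rotation.

In case (ii), let $\mathcal N_j$ be a $\beta2^{-j}$-net of the sphere with $\log|\mathcal N_j|\le C(j+1)R$, for $j\ge0$. Put $E=\beta\sqrt{R/k}+\varepsilon^{-1/10}R/k$. By Bernstein's inequality, the following holds with probability at least $\frac12$. We have $|\Delta\psi_x|\le CE$ on $\mathcal N_0$, and $|\Delta(\psi_x-\psi_y)|\le C(j+1)2^{-j}E$ whenever $x\in\mathcal N_{j+1}$ and $y$ is its nearest point in $\mathcal N_j$. Summation over $j$ gives $\sup_x|\Delta\psi_x|\le CE\le\varepsilon/2$. $\square$

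# 3 Testing a map on shifted Gaussian vectors

We turn to the lower bounds. Increasing $\delta$ if necessary, we assume $e^{-d}\le\delta\le\varepsilon^2$, and we put $r=\lfloor\log\frac1\delta\rfloor$. Our goal is $k\ge cr\varepsilon^{-2}\lambda^{-p-1/2}$. We may assume that
$$r\le d\le r/\varepsilon,\qquad k\le r/\varepsilon^2 .\tag{3}$$
Indeed, if $d>r/\varepsilon$, we restrict $T$ to the first $\lfloor r/\varepsilon\rfloor$ coordinates. The assumption on $\varepsilon$ is preserved, and $\lambda\le2$ both before and after the restriction.

**Parameters.** Let $L=\log\frac1\varepsilon$, and let $t$ be the least even integer with $t\ge4+8L/\log d$. Thus $t=\Theta(\lambda)$. We set
$$\eta=10^{-20},\qquad c_0=\eta/200,\qquad q=\varepsilon^{1/t},\qquad\theta=q^{1/300},\qquad A=q^{-\eta}.$$
Gains will be measured in powers of $\theta$ and losses in powers of $A$. We have $\frac1{14}\min(L,\log d)\le\log\frac1q\le\frac18\log d$ and $L\le d^{c_0}$. Hence, for small $\varepsilon_0$,
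$$t\le L,\qquad L^{11}\le A\le d^{\eta},\qquad(t/d)^{t/2}\le d^{-t/4}\le\varepsilon^2/d .\tag{4}$$
We may assume that $L$ exceeds any given constant. In particular, every quantity of the form $C^t$ is at most $\varepsilon^{-\eta/11}$.

By Fubini's theorem we can fix one map $T$ for which the set $\mathcal B$ of vectors violating the inequalities in Statement 1.1 has Gaussian measure at most $\delta$. Normalizing the rows, we write
$$\kappa\|T(z)\|_p^p=\int|\langle u,z\rangle|^p\,\mathrm d\nu(u),$$
where $\nu$ has masses $w_i\ge0$ at unit vectors $u_1,\dots,u_k$. Let
$$\mu=\nu-\sigma,\qquad F(z)=\int|\langle u,z\rangle|^p\,\mathrm d\mu(u).$$
Outside $\mathcal B$ we have $|F(z)|\le3\varepsilon(\|z\|/\sqrt d)^p$.

**Lemma 3.1** *The total mass of $\nu$ is $1+O(\varepsilon)$. Further, let $x$ and $g$ be standard Gaussian vectors, let $V$ be a random vector such that $(x,V)$ is independent of $g$, and let $0\le\rho<1$. Suppose that*
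$$\mathrm{Prob}\big[\|V\|^2>(1-\rho^2)r/120\big]\le\varepsilon^2$$
*and that $\|\langle u,V\rangle\|_{L^{24}}\le\varepsilon^{-1/12}$ for all unit $u$. Then $z=\rho x+\sqrt{1-\rho^2}\,g+V$ satisfies $\|F(z)\|_{L^{4/3}}\le C\varepsilon$.*

**Proof.** The density of $g+h$ with respect to the law of $g$ has $L^{16}$ norm $e^{15\|h\|^2/2}$. We condition on $(x,V)$, take $h=V/\sqrt{1-\rho^2}$, apply Hölder's inequality, and average over $x$ using Jensen's inequality. This yields
$$\mathrm{Prob}\big[z\in\mathcal B,\ \|h\|^2\le r/120\big]\le\delta^{15/16}e^{r/16}\le\delta^{7/8}\le\varepsilon^{7/4}.$$
So outside an event $\mathcal E$ of probability at most $2\varepsilon^{7/4}$, we have $z\notin\mathcal B$ and $\|V\|\le\sqrt d$. The complement of $\mathcal E$ contributes at most $C\varepsilon$ to the norm.

Let $W$ be the mass of $\nu$. Minkowski's inequality gives $\|F(z)\|_{L^{12}}\le C(1+W)\varepsilon^{-1/6}$. Hence $\mathcal E$ contributes at most
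$$\|F(z)\|_{L^{12}}\,\mathrm{Prob}[\mathcal E]^{2/3}\le C(1+W)\varepsilon .$$
For $V=0$ we have $\mathbf E F(z)=\gamma_0(W-1)$. Thus $W=1+O(\varepsilon)$, and the lemma follows. $\square$

As a first application we bound the moments of $\mu$, allowing ourselves to lose a small power of $\varepsilon$. We regard $T_m=\int u^{\otimes m}\,\mathrm d\mu$ as a $d\times d^{m-1}$ matrix.

**Lemma 3.2** *Let $m\in\{2,t\}$. If $\|Z\|_{\rm op}\le1$ and $\|Z\|\le\sqrt r$, then $|\langle Z,T_m\rangle|\le\varepsilon^{1-2\eta}$.*

**Proof.** We may assume that the rows $Z_1,\dots,Z_d$ of $Z$ are symmetric tensors. Let $V=(I(Z_1),\dots,I(Z_d))$ and $j=5/\eta$. By (G2), the $L^j$ norm of $\langle u,V\rangle$ is at most $C^t$ for unit $u$, and that of $\|V\|$ is at most $C^t\sqrt r$. By Markov's inequality, Lemma 3.1 applies with $\rho=\frac12$ to $sV$ whenever $|s|\le\varepsilon^\eta$. Hence
$$\phi(s)=\mathbf E\,F\big(\tfrac12x+\tfrac{\sqrt3}2g+sV\big)$$
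is $O(\varepsilon)$ on this interval.

The Gaussian smoothing of $|y|^p$ has a bounded $j$th derivative, and so $|\phi^{(j)}|\le C^t$. Therefore the Taylor polynomial of $\phi$ of degree $j-1$ is also $O(\varepsilon)$ on the interval. Its degree is a constant, and it follows that $|\phi'(0)|\le C\varepsilon^{1-\eta}$. On the other hand, (G1), Gaussian integration by parts, and (G0) give
$$\phi'(0)=2^{1-m}\sqrt m\,\gamma_m\langle Z,T_m\rangle .$$
So $|\langle Z,T_m\rangle|\le C^t\varepsilon^{1-\eta}\le\varepsilon^{1-2\eta}$. $\square$

Let us write $B=\varepsilon^{2-5\eta}/r$.

**Corollary 3.3** *The matrix $T_2=\int uu^{\mathsf T}\mathrm d\nu-\frac1d\mathrm{Id}$ has nuclear norm at most $\varepsilon^{1/3}$. There is an orthogonal projection $P$ with $\int\langle Pu,y\rangle^2\mathrm d\nu(u)\le2\|y\|^2/d$ for all $y$, such that the indices $i$ satisfying*
$$\|Pu_i\|^2\ge1-\frac{30}{L^2},\qquad\int\langle Pu_i,u\rangle^t\,\mathrm d\nu(u)\le B,\qquad w_i\ge\frac1{10k}$$
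*have total mass at least $\frac23$.*

We call these indices *regular*.

**Proof.** Lemma 3.2, applied to orthogonal matrices multiplied by $\sqrt{r/d}$, bounds the nuclear norm by $\varepsilon^{1-2\eta}\sqrt{d/r}\le\varepsilon^{1/3}$. In particular, at most $\varepsilon^{1/3}d$ eigenvalues of $T_2$ exceed $1/d$.

Let $\beta=\varepsilon^{1-2\eta}$ and $j=\min(r,\lfloor d/L^2\rfloor)\ge r/(2L^2)$. By Lemma 3.2, the $j$ largest singular values of $T_t$ sum to at most $\beta$. Deleting them leaves a matrix $T'$ with $\|T'\|_{\rm op}\le\beta/j$. If $T'\ne0$, we apply Lemma 3.2 again, to $Z=\min(j/\beta,\sqrt j/\|T'\|)\,T'$, and obtain $\|T'\|\le\beta/\sqrt j$.

Let the kernel of $P$ be spanned by the $j$ deleted left singular vectors and by the eigenvectors of $T_2$ with eigenvalue above $1/d$. The bound on $\int\langle Pu,y\rangle^2\mathrm d\nu$ follows. The kernel has dimension at most $2d/L^2$, and so $\int(1-\|Pu\|^2)\,\mathrm d\nu\le3/L^2$. Since $\|\int u^{\otimes t}\mathrm d\sigma\|^2\le(t/d)^{t/2}$, we also have
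$$\iint\langle Pu,u'\rangle^t\,\mathrm d\nu\,\mathrm d\nu=\Big\|\int(Pu)^{\otimes t}\mathrm d\nu\Big\|^2\le2\|T'\|^2+\frac{2\varepsilon^2}d\le\frac B{10}.$$
Thus each of the three conditions fails on mass at most $\frac1{10}$. $\square$

# 4 The shift and the lower bound

The rows of $T$ may come in clusters, and a cluster should not get too much weight in the shift. We arrange this by using an equilibrium measure, as in potential theory.

Let $\mathcal M$ be the set of the $t$ odd integers between $100t$ and $102t$, and let $K(y)=\frac1t\sum_{M\in\mathcal M}y^{M+1}$. For regular $i$ put $v_i=Pu_i$, and choose $w_i'\in[0,w_i]$ minimizing
$$\sum_{i,j}w_i'w_j'K(\langle v_i,v_j\rangle)-\frac2k\sum_iw_i' .$$
Let $\nu'$ have masses $w_i'$ at the $v_i$, and let $U(u)=\int K(\langle u,v\rangle)\,\mathrm d\nu'(v)$. We note that $U(u_i)=U(v_i)$.

Minimality gives $U(v_i)\le1/k$ if $w_i'>0$, and $U(v_i)\ge1/k$ if $w_i'<w_i$. If $w_i'=w_i$, then $U(v_i)\ge w_iK(\|v_i\|^2)\ge w_i/2$. Altogether,
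$$U\le\frac1k\ \text{ on the support of }\nu',\qquad U(u_i)\ge\frac1{20k}\ \text{ for all regular }i.\tag{5}$$

Let $c_1\le\frac15$ be a small absolute constant, and let $\alpha=c_1\sqrt{rk}/t$ and $\rho=\sqrt{1-1/t}$. Our shift is
$$V=\alpha\sum_{M\in\mathcal M}\operatorname{sign}(\gamma_{M+1})\int I(v^{\otimes M})\,v\;\mathrm d\nu'(v).$$
By (G1) and (5), its covariance matrix $S$ satisfies
$$\operatorname{tr}S=\alpha^2t\int U\,\mathrm d\nu'\le2c_1^2r/t .\tag{6}$$

For a unit vector $u$ we write
$$b=\langle u,V\rangle=\sum_{M\in\mathcal M}I(f_M),\qquad f_M=\alpha\operatorname{sign}(\gamma_{M+1})\int\langle u,v\rangle\,v^{\otimes M}\,\mathrm d\nu'(v).$$
We also put $\tau_u^2=\mathbf E[b^2]=\langle u,Su\rangle$, $s_u=\sqrt{1+\tau_u^2}$, and $\omega=\sqrt{r/d}\le1$. Finally, let
$$G_l=\sup_{\|Z\|\le1}\int\langle Z,v^{\otimes l}\rangle^2\,\mathrm d\nu'(v),\qquad\Phi_l=\sup_{\|y\|\le1}\int|\langle y,v\rangle|^l\,\mathrm d\nu'(v).$$

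**Lemma 4.1**

(i) *We have $G_l\le B$ for $l\ge t$, as well as $\Phi_{2t}\le B$ and $\alpha B\le\varepsilon^{1-5\eta}$.*

(ii) *For $0\le l\le M/2$, the tensor $f_M$, regarded as a $d^l\times d^{M-l}$ matrix, has operator norm at most $\omega A\theta^l$. This remains true if the integral defining $f_M$ is restricted to any subset. In particular, $\tau_u\le\omega A^2$.*

**Proof.** The number $G_l$ is the norm of the integral operator on $L^2(\nu')$ with kernel $\langle v,v'\rangle^l$. By the Schur test,
$$G_l\le\max_{v\in\operatorname{supp}\nu'}\int|\langle v,v'\rangle|^l\,\mathrm d\nu'(v')\le\Phi_l .\tag{7}$$
Now (i) follows from regularity, from $\Phi_{2t}\le G_t$, and from (3).

The integral in (7) is at most $B\le\varepsilon^{-5\eta}/k$ for the exponent $t$. By (5), it is at most $t/k$ for the exponent $M+1$. Hölder's inequality between these two exponents gives
$$G_{M-l}\le\frac tk\,q^{-\eta(l+1)/10}.$$

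Next, $\Phi_2\le2/d$ and $\Phi_{2t}\le B\le\varepsilon^{1/2}/d$. So $\Phi_j\le\frac2dq^{(j-2)/4}$ for $2\le j\le2t$, while $\Phi_j\le q^{t/2}/d$ for $j\ge2t$. For $\|Z\|\le1$, the integral $\int\langle u,v\rangle^2\langle Z,v^{\otimes l}\rangle^2\mathrm d\nu'$ is at most $\Phi_2$ for $l=0$, at most $\Phi_4$ for $l=1$, and at most $G_{l+1}\le\Phi_{l+1}$ for $l\ge2$. Since $l\le51t$, in all cases it is at most $\frac2dq^{l/102}$.

By the Cauchy–Schwarz inequality, the squared operator norm in (ii) is at most $\alpha^2\cdot\frac2dq^{l/102}\cdot G_{M-l}\le(\omega A\theta^l)^2$. The case $l=0$ gives $\tau_u^2\le t\omega^2A^2$. $\square$

The *response* of the direction $u$ to the shift is
$$R(u)=\tfrac12\,\mathbf E\big[|Y+b|^p-|Y-b|^p\big],\qquad Y=\big\langle u,\rho x+\sqrt{1-\rho^2}\,g\big\rangle ,$$
where $g$ is a standard Gaussian vector independent of $x$. We call $v$ *near* $u$ if $|\langle u,v\rangle|\ge\theta^{1/100}$, and *far* otherwise. The leading part of the response turns out to be the nonnegative quantity
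$$R_0(u)=\alpha\sum_{M\in\mathcal M}|\gamma_{M+1}|\sqrt{M+1}\,\rho^Ms_u^{p-M-1}\int_{\rm near}\langle u,v\rangle^{M+1}\,\mathrm d\nu'(v).$$
Let $J=2\lceil A^6\rceil$.

**Proposition 4.2**

(i) *For every unit $u$ and every even $j$ with $2\le j\le J$, we have $\|b\|_{L^j}\le\tau_u\sqrt j+\omega\theta^{1/15}$.*

(ii) *There are homogeneous polynomials $P_n$ of degree $n=2,4,\dots$, with $|P_n|\le\varepsilon^{1/50}$ on the unit sphere, such that for every unit $u$,*
$$\Big|R(u)-R_0(u)-\sum_{n<t/1000}\gamma_ns_u^{p-n}P_n(u)\Big|\le\tfrac12R_0(u)+C\varepsilon .$$

We postpone the proof to Section 5 and finish the proof of the theorem first.

**Proof of the lower bounds in Theorem 1.2.** We begin by checking that Lemma 3.1 applies to $\pm V$. Let $j=2\lceil L\rceil$, and let $y$ be a further independent standard Gaussian vector. The $L^j$ norm of $\langle y,V\rangle$ is at least $c\sqrt j$ times that of $\|V\|$. We bound it from above by applying Proposition 4.2(i) for each fixed $y$. The $L^j$ norm of $\|y\|$ is at most $\sqrt{jd}$, and by Gaussian concentration that of $\|S^{1/2}y\|$ is at most $\sqrt{\operatorname{tr}S}+C\sqrt{j\|S\|_{\rm op}}$. Using (4) and (6), we get
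$$\big\|\,\|V\|\,\big\|_{L^j}\le C\big(\sqrt{\operatorname{tr}S}+\sqrt j\,\omega A^2+\sqrt r\,\theta^{1/15}\big)\le C'c_1\sqrt{r/t}$$
with an absolute constant $C'$. For small $c_1$, Markov's inequality gives the first hypothesis of Lemma 3.1. The second one is immediate from Proposition 4.2(i). Hence
$$\Big|\int R\,\mathrm d\mu\Big|\le C\varepsilon .\tag{8}$$

Next we dispose of the terms with $P_n$. Our pointwise bound on them is too weak, but they cancel upon integration. They are present only if $t>2000$. Then $t\le9L/\log d$, and so $d^n\le\varepsilon^{-1/100}$ for $n<t/1000$. Write $P_n(u)=\langle Z_n,u^{\otimes n}\rangle$ with $Z_n$ symmetric. By polarization the entries of $Z_n$ are at most $e^n\varepsilon^{1/50}$ in absolute value, and thus $3^{n/2}\|Z_n\|\le\varepsilon^{1/100}$.

Let $V'$ be a centered Gaussian vector with covariance $S$, independent of $x$. It satisfies the same moment bounds as $V$, so Lemma 3.1 with $\rho=0$ gives $\|F(x+V')\|_{L^{4/3}}\le C\varepsilon$. By (G0)–(G2) and Hölder's inequality,
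$$\Big|\int\gamma_ns_u^{p-n}P_n(u)\,\mathrm d\mu(u)\Big|=\big|\mathbf E\big[F(x+V')\,I(Z_n)\big]\big|\le C\varepsilon^{1+1/100}.$$
Summing over $n$ and using (8) and Proposition 4.2(ii), we obtain
$$\tfrac12\int R_0\,\mathrm d\nu\le\tfrac32\int R_0\,\mathrm d\sigma+C\varepsilon\le C\alpha t\,(t/d)^{t/2}+C\varepsilon\le C\varepsilon .\tag{9}$$

It remains to estimate the left-hand side from below. By (6) and Corollary 3.3,
$$\int\tau_u^2\,\mathrm d\nu\le\frac{\operatorname{tr}S}d+A^4\varepsilon^{1/3}\le\frac1{10t}.$$
So the regular $i$ with $\tau_{u_i}^2\le1/t$ have mass at least $\frac12$. For such $u=u_i$ we have $\rho^Ms_u^{p-M-1}\ge c$. The far vectors contribute at most $\Phi_{2t}\,\theta^{98t/100}\le1/(40k)$ to $U(u)$. By (5), the near ones contribute at least $1/(40k)$. Therefore
$$R_0(u)\ge c\,\alpha\cdot t^{-3/4-p/2}\cdot t^{1/2}\cdot\frac tk\ge c\sqrt{\frac rk}\;t^{-1/4-p/2}.$$
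Comparison with (9) gives $k\ge cr\varepsilon^{-2}t^{-p-1/2}$, as desired. $\square$

# 5 Diagrams

Here we prove Proposition 4.2. We fix $u$ and write $a=\langle u,x\rangle$, $\tau=\tau_u$, and $s=s_u$.

A *diagram* $D$ is a loopless multigraph on vertices $1,\dots,j$, where $1\le j\le J$, in which vertex $i$ also carries $m_i\ge0$ loose ends, called *legs*. We write $e_{ii'}$ for the edge multiplicities, and we require that each degree $M_i=m_i+\sum_{i'}e_{ii'}$ lie in $\mathcal M$. Let $m=\sum_im_i$ and $n=m+j$.

The *value* $\operatorname{val}(D)$ is obtained by placing $f_{M_i}$ at vertex $i$, contracting along the edges, and inserting $u$ in the legs. It is a homogeneous polynomial of degree $n$ in $u$. The diagram formula for products of Gaussian polynomials [8, Chapters 3 and 7] reads
$$\frac{\mathbf E[H_m(a)\,b^j]}{m!}=\sum_Dw(D)\operatorname{val}(D),\qquad w(D)=\frac{\prod_i\sqrt{M_i!}}{\prod_im_i!\,\prod_{i<i'}e_{ii'}!},\tag{10}$$
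where the sum is over the diagrams with $j$ vertices and $m$ legs.

We call $D$ *proper* if none of its components consists of two vertices without legs. Such a component, summed over its degree, contributes a factor $\tau^2$. Let the Wick powers $b^{[j]}$ be defined by $e^{yb-y^2\tau^2/2}=\sum_jy^jb^{[j]}/j!$, so that
$$b^j=\sum_i\binom j{2i}(2i-1)!!\,\tau^{2i}\,b^{[j-2i]}.\tag{11}$$
The same triangular relation expresses the sum over all diagrams through sums over proper ones. Hence (10) remains valid when $b^j$ is replaced by $b^{[j]}$ and the sum is restricted to proper diagrams.

We define
$$P_n(u)=\sum_D\frac{\rho^m\sqrt{n!}}{j!}\,w(D)\operatorname{val}(D),\tag{12}$$
summing over the proper diagrams with $j$ odd and $m+j=n$. All degrees are odd, so in such a diagram $m$ is odd and $n$ is even.

**The defect.** Let us regard each leg as an edge to a separate auxiliary vertex. The *defect* $l_i$ of vertex $i$ is $M_i$ minus the largest number of edges joining $i$ to a single neighbor. The defect of $D$ is $\ell=\sum_il_i$. For a proper diagram,
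$$m\le2\ell,\qquad j\le2\ell,\qquad\text{and }\max_il_i\ge49t\text{ if $j$ is odd.}\tag{13}$$
The first inequality is clear. For the second, a vertex of defect $0$ sends all of its edges to a vertex of larger degree. That vertex has positive defect and can serve only one vertex in this way. So at least $j/2$ vertices have positive defect. Finally, if all $l_i<49t$, then the pairs with $e_{ii'}>51t$ form a perfect matching, and $j$ is even.

The numbers $n$, $j+1$, and $M_i$ are all at most $A^7$. A diagram is determined by listing, for each vertex, its degree, its defect, its main neighbor, and the destinations of its $l_i$ remaining edges. Hence there are at most $A^{56\ell}$ proper diagrams of defect $\ell$. Moreover,
$$\sqrt{n!}\,w(D)=\Big(\frac{n!}{m!}\cdot\frac{m!}{\prod_im_i!}\cdot\prod_i\frac{M_i!}{m_i!\prod_{i'}e_{ii'}!}\Big)^{1/2}\le A^{7(j+m+\ell)/2}\le A^{21\ell}.\tag{14}$$

**Lemma 5.1** *A proper diagram satisfies $|\operatorname{val}(D)|\le\omega^jA^{2\ell}\theta^{\ell/6}$. This remains true if the legs carry arbitrary vectors of length at most $1$, and if the integrals defining the tensors are restricted to arbitrary subsets.*

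**Proof.** We order all vertices, including the auxiliary ones. Each tensor acts as a linear map from its edges going backward to its edges going forward. The value is a composition of these maps, tensored with identities, and so it is bounded by the product of their operator norms. If vertex $i$ has $x_i$ backward and $y_i$ forward edges, then its norm is at most $\omega A\theta^{\min(x_i,y_i)}$ by Lemma 4.1.

Now let the order be random. At least $M_il_i$ ordered pairs of edges at $i$ lead to two different neighbors. For each such pair, the first edge goes backward and the second forward with probability $\frac16$. Thus
$$\mathbf E[\min(x_i,y_i)]\ge\mathbf E[x_iy_i]/M_i\ge l_i/6,$$
and some order has $\sum_i\min(x_i,y_i)\ge\ell/6$. $\square$

It follows that the sum of $\sqrt{n!}\,w(D)\,|\operatorname{val}(D)|\,\omega^{-j}$ over the proper diagrams of defect $\ell$ is at most $A^{79\ell}\theta^{\ell/6}\le\theta^{\ell/7}$. By (13), for all unit $u$,
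$$|P_n(u)|\le2\theta^{n/28}\qquad\text{and}\qquad|P_n(u)|\le2\theta^{7t}\le\varepsilon^{1/50}.\tag{15}$$

**Proof of Proposition 4.2(i).** The same bound with $m=0$ gives
$$|\mathbf E\,b^{[j]}|\le\omega^j\sum_{\ell\ge j/2}\theta^{\ell/7}\le(\omega\theta^{1/15})^j\qquad(1\le j\le J).$$
We substitute this into (11) and use $(2i-1)!!\le j^i$. $\square$

Next we check that the diagrams do compute the response.

**Lemma 5.2** *We have $R(u)=\sum_n\gamma_ns^{p-n}P_n(u)+O(\varepsilon^2)$.*

**Proof.** The identity $|y|^p=C_p\int_{\mathbf R}(1-\cos\xi y)|\xi|^{-1-p}\,\mathrm d\xi$ gives
$$R(u)=C_p\int_{\mathbf R}\phi(\xi)\,|\xi|^{-1-p}\,\mathrm d\xi,\qquad\phi(\xi)=\mathbf E[\sin\xi Y\sin\xi b].$$
We use the expansions
$$e^{\mathrm i\xi b}=e^{-\xi^2\tau^2/2}\sum_j\frac{(\mathrm i\xi)^j}{j!}b^{[j]},\qquad\mathbf E[e^{\mathrm i\xi Y}\mid x]=e^{-\xi^2/2}\sum_m\frac{(\mathrm i\rho\xi)^m}{m!}H_m(a).$$
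Keeping only the terms with $j<J$ turns $\phi$ into
$$\phi_J(\xi)=-e^{-s^2\xi^2/2}\sum_n\frac{(\mathrm i\xi)^n}{\sqrt{n!}}P_n(u).$$
The number $-C_p\int(\mathrm i\xi)^ne^{-s^2\xi^2/2}|\xi|^{-1-p}\,\mathrm d\xi$ is the derivative described in (G0). So replacing $\phi$ by $\phi_J$ in the integral produces exactly the claimed sum.

It remains to bound $\phi-\phi_J$. The $J$th derivative of $\Psi(y)=e^{\mathrm iyb+y^2\tau^2/2}$ is $\Psi(y)\,\mathbf E_{g'}(\mathrm ib+y\tau^2+\tau g')^J$, with $g'$ standard normal. For $|\xi|\le2L$, Taylor's theorem, Proposition 4.2(i), and $\tau\le A^2$ give
$$|\phi(\xi)-\phi_J(\xi)|\le\Big(\frac{e|\xi|}J\big(1+2\tau\sqrt J+|\xi|\tau^2\big)\Big)^J\le\Big(\frac{|\xi|}{4L}\Big)^J .$$
For $|\xi|\ge2L$ we have $|\phi(\xi)|\le e^{-\xi^2/(2t)}\le\varepsilon^2$, by averaging over $g$. There we also have $|\phi_J(\xi)|\le Ce^{-\xi^2/4}$, by the first bound in (15) and the Cauchy–Schwarz inequality. Integrating these bounds proves the lemma. $\square$

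We now split each $f_M$ into its near part and its far part. Correspondingly, each diagram becomes a sum of *colored* diagrams, whose vertices are marked near or far. For diagrams with only far vertices we need a bound that is almost exact in its power of $\varepsilon$.

**Lemma 5.3** *If $D$ is proper, $j$ is odd, and all vertices are far, then*
$$|\operatorname{val}(D)|\le\varepsilon^{1-5\eta}A^j\theta^{n/10^4}.$$

**Proof.** We single out one vertex $*$, which will supply the factor $\varepsilon^{1-5\eta}$.

If some vertex has at least $4t$ legs, we let $*$ be such a vertex. With $u$ inserted in the legs, its tensor has Euclidean norm at most
$$\alpha\int_{\rm far}|\langle u,v\rangle|^{m_*+1}\,\mathrm d\nu'\le\alpha\Phi_{2t}\,\theta^{m_*/200}\le\varepsilon^{1-5\eta}\theta^{m_*/200}.$$
Otherwise we choose $*$ with $l_*\ge49t$, as we may by (13). If $*$ has $x_*\ge t$ backward and $y_*\ge t$ forward edges, not counting legs, then its operator norm is at most $\alpha\theta^{m_*/100}\sqrt{G_{x_*}G_{y_*}}$. This is again at most $\varepsilon^{1-5\eta}\theta^{m_*/200}$.

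Now we construct the order. Let $X$ be the set of vertices other than $*$ that have positive defect and no legs. Then $|X|\ge j/2-m-1$. For each vertex of $X$ we select two distinct neighbors. There is an $X'\subseteq X$ with $|X'|\ge|X|/7$ that contains none of the selected neighbors of its own members. To see this, mark each vertex independently with probability $\frac13$, and keep the marked vertices of $X$ whose selected neighbors are both unmarked. Let $X''$ consist of the $\lfloor|X'|/3\rfloor$ members of $X'$ with the fewest edges to $*$. At most $34t$ edges join $*$ to $X''$.

We order the vertices outside $X''\cup\{*\}$ arbitrarily and then insert $*$. In the first case its position does not matter. In the second case, any single neighbor is avoided by at least $49t-4t-34t=11t$ of the edges from $*$ to the ordered vertices. So if we insert $*$ at the first position where it has at least $t$ backward edges, it also has at least $t$ forward edges. Finally, we insert each member of $X''$ between its two selected neighbors.

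By Lemma 4.1, each member of $X''$ has norm at most $A\theta$. At any other vertex $i\ne*$ the legs can be directed so that both sides have at least $m_i/3$ edges, and then its norm is at most $A\theta^{m_i/3}$. Hence
$$|\operatorname{val}(D)|\le\varepsilon^{1-5\eta}A^j\theta^{m/200+|X''|}.$$
We have $j\le42|X''|+2m+44$ and $m\ge1$. Therefore $n\le47(m+|X''|)$, and the lemma follows. $\square$

**Proof of Proposition 4.2(ii).** By (15) and Lemma 5.2, it suffices to account for the colored diagrams with $n\ge t/1000$ in $\sum_n\gamma_ns^{p-n}P_n(u)$. They are of three kinds.

*A single near vertex.* Here $m=M$, $n=M+1$, and $\sqrt{n!}\,w(D)=\sqrt{M+1}$. These diagrams sum to exactly $R_0(u)$.

*Only far vertices.* Let $\zeta=10^{-10}$. Since $n\ge t/1000$, Lemma 5.3 gives $|\operatorname{val}(D)|\le\varepsilon^{1+2\zeta}A^{2\ell}$. We take the geometric mean of this bound and the one in Lemma 5.1, with weights $1-\zeta$ and $\zeta$, and get $|\operatorname{val}(D)|\le\varepsilon A^{2\ell}\theta^{\zeta\ell/6}$. As $|\gamma_n|s^{p-n}\le C$, the total contribution is at most
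$$C\varepsilon\sum_{\ell\ge1}\big(A^{79}\theta^{\zeta/6}\big)^\ell\le C\varepsilon .$$

*At least three vertices, one of them near.* Let $*$ be the first near vertex. Suppose that it has degree $M$, with $h$ edges and $M-h$ legs. Deleting $*$ and turning its edges into legs gives a proper diagram $D'$, of some defect $\ell'\ge1$. Writing out the tensor at $*$, we have
$$|\operatorname{val}(D)|\le\alpha\int_{\rm near}|\langle u,v\rangle|^{M+1-h}\,|\operatorname{val}_v(D')|\,\mathrm d\nu'(v),$$
where $\operatorname{val}_v$ means that the $h$ new legs carry $v$.

Let $m'$ be the number of the other legs of $D'$. By (13), $h+m'\le2\ell'$ and $j-1\le2\ell'$. Lemma 5.1 and the definition of "near" give
$$|\operatorname{val}(D)|\le A^{2\ell'}\theta^{\ell'/6-\ell'/50}\cdot\alpha\int_{\rm near}\langle u,v\rangle^{M+1}\,\mathrm d\nu'(v).$$

The remaining factors are controlled by $\ell'$ as well.

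- In (14) we use $m!/\prod_im_i!\le m^{m'}$, and we bound the factor belonging to $*$ by $M^h$. The defects of the other vertices do not decrease on passing to $D'$. So $\sqrt{n!}\,w(D)\le A^{21\ell'}$.
- Since $|n-M-1|\le4\ell'$ and $s\le2A^2$, (G0) gives $|\gamma_n|s^{p-n}\le A^{21\ell'}|\gamma_{M+1}|s^{p-M-1}$.
- Given $M$ and $\ell'$, the colored diagram $D$ is determined by $D'$, its coloring, the set of new legs, and the label of $*$. This leaves at most $A^{70\ell'}$ possibilities.

Since $\rho^M\ge c$, the diagrams of the third kind contribute at most
$$C\,R_0(u)\sum_{\ell'\ge1}\big(A^{114}\theta^{1/7}\big)^{\ell'}\le\tfrac12R_0(u).$$
This proves Proposition 4.2, and with it Theorem 1.2. $\square$
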